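\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{dfn}[theorem]{Definition}
\def\R{\mathbb{R}} \def\E{\mathbb{E}} \def\Pr{\mathbb{P}}
\def\cB{\mathcal{B}} \def\cC{\mathcal{C}} \def\cK{\mathcal{K}}
\def\cL{\mathcal{L}} \def\cN{\mathcal{N}} \def\cV{\mathcal{V}}
\def\diag{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Optimal Mask Length for Modulated Tight Frames in General Corrupted Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the recovery of a structured signal $x^\star\in\R^n$ and a structured corruption $z^\star\in\R^m$, $m\le n$, from $y=Ax^\star+z^\star+w$. For Gaussian $A$, the threshold for $m$ is the sum of the statistical dimensions of the two descent cones. Zhang, Gan, Ling and Sun asked whether their structured matrices can be used in this general problem. We answer the question for their first class, $A=UDB$, where $U$ is a fixed unit-norm tight frame, $B$ is a fixed isometry and $D$ is a random diagonal mask of length $N$. For every fixed $\gamma\in(0,1)$ and all large $m$, the shortest sign mask with which some $U,B$ handle every pair of convex cones of total dimension at most $\gamma m$ has length $N=\Theta(n\min\{m,\log(en/m)\})$. The lower bound holds for real and complex frames and for every independent, standardized mask with bounded fourth moments. The logarithm is caused by the corruption: without it, $N=O(n)$ suffices. The Gaussian threshold can also be approached by a bounded design built from two Hadamard transforms, with $N=O(n\log^8 n)$. Our designs are real, and their fixed parts are obtained by a probabilistic argument.
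\end{abstract}

\section{Introduction}
In corrupted sensing, a signal $x^\star$ is observed through
\begin{align}
y=Ax^\star+z^\star+w,\qquad \|w\|_2\le\varepsilon,
\end{align}
where $A$ is an $m\times n$ matrix and the corruption $z^\star$ may be arbitrarily large. Each unknown has a structure, such as sparsity or low rank, which is promoted by a convex function. Two standard decoders are
\begin{align}
&\min_{x,z} f_1(x)\quad\text{s.t.}\quad f_2(z)\le f_2(z^\star),\ \ \|y-Ax-z\|_2\le\varepsilon,\label{eq:con}\\
&\min_{x,z} f_1(x)+\lambda f_2(z)\quad\text{s.t.}\quad \|y-Ax-z\|_2\le\varepsilon.\label{eq:pen}
\end{align}
Foygel and Mackey \cite{FM} analyzed them for Gaussian matrices. Program \eqref{eq:con} succeeds once $m$ slightly exceeds the sum of the statistical dimensions of the two descent cones, whatever the structures are. This threshold is sharp \cite{SCL}.

Gaussian matrices need $mn$ random variables and have no fast multiplication. Zhang, Gan, Ling and Sun \cite{ZGLS} studied the alternative $A=UDB$, in which only the $N\times N$ diagonal mask $D$ is random. This class contains partial random circulant matrices. For bounded $U$ and $B$ they proved recovery of sparse signals from sparse corruptions, with logarithmic losses in $m$. They left open whether such matrices can serve for general structures \cite[Sec.~III-D]{ZGLS}.

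In this paper, we show that the answer is decided by the mask length $N$. Let $m\le n$ and put
\begin{align}
N_\star=n\min\{m,\log(en/m)\}.
\end{align}
If $N=o(N_\star)$ and the mask has bounded fourth moments, no choice of $U$ and $B$ achieves even a fixed fraction of the Gaussian capacity for all structures. If $N$ is a large constant times $N_\star$, some choice with a sign mask achieves $99\%$ of it, with no logarithmic loss in $m$. Without corruption, a mask of length $O(n)$ is enough. The design of optimal length is not fast, but a polylogarithmically longer mask gives the same guarantees with two Hadamard transforms.

\subsection{Potential Applications}
In optical encryption and spread-spectrum systems, $U$ and $B$ describe public hardware and the mask is a secret key. An interferer who knows the hardware can adapt the structure of the interference to it. Our results determine the order of the key length at which one device can match Gaussian measurements for every pair of structures. They also give a fast encoder for joint source-channel coding that need not be redesigned when the source or the channel model changes.

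\subsection{Notations and Organization of the paper}
We assume $m\le n$ throughout. The Euclidean unit ball of $\R^m$ is $\cB^m$, and $\|\cdot\|$ is the Euclidean or the operator norm. The entrywise product is $\circ$, and $\mu(M)$ is the largest modulus of an entry of $M$. For $I\subset[N]$, $U_I$ consists of the columns of $U$ indexed by $I$, and $B_I$ of the corresponding rows of $B$. The matrix $R_\Omega$ restricts a vector to the coordinates in $\Omega$. The vectors $g,g',\zeta$ are standard Gaussian, and $G\in\R^{m\times n}$ has independent centered Gaussian entries of variance $1/m$. Constants $c,C>0$ are absolute unless they carry a subscript.

Section \ref{sec:pre} gives the recovery condition. Section \ref{sec:main} contains the main results and Section \ref{sec:ex} two examples. Two lemmas are proved in the Appendices.

\section{Preliminaries}\label{sec:pre}
\subsection{Statistical dimension and structured sensing matrices}
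For a closed cone $\cC$, convex or not, define
\[
d(\cC)=\E\Big(\sup_{h\in\cC,\ \|h\|\le1}\ip{g}{h}\Big)^2 .
\]
For convex cones this is the statistical dimension \cite{ALMT}, and for subspaces it is the dimension. Complex spaces are regarded as real spaces of twice the dimension.

A \emph{design of length $N$} is a random matrix
\begin{align}
A=UDB=\sum_{i=1}^N\xi_i\,u_ib_i^*,\qquad D=\diag(\xi).
\end{align}
Here $U$ is a fixed $m\times N$ unit-norm tight frame (UTF), so $\|u_i\|=1$ and $UU^*=(N/m)I$. The matrix $B$ is a fixed $N\times n$ isometry with rows $b_i^*$. The $\xi_i$ are independent with mean zero and variance one \cite{ZGSL}. In \cite{ZGLS} the length is written $\tilde n$. A \emph{sign design} has a uniform $\pm1$ mask.

\subsection{Recovery Condition}
For a nonzero closed cone $\cL$ of pairs $(h,e)$, let
\[
\sigma(A;\cL)=\min\{\|Ah+e\|:\ (h,e)\in\cL,\ \|h\|^2+\|e\|^2=1\}.
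\]
The error $(\hat x-x^\star,\hat z-z^\star)$ of \eqref{eq:con} lies in $\cL=\cC\times\cK$, where $\cC$ and $\cK$ are the closures of the descent cones of $f_1$ at $x^\star$ and of $f_2$ at $z^\star$. The error of \eqref{eq:pen} lies in the closure $\cL$ of the descent cone of $f_1+\lambda f_2$. In both cases feasibility bounds its norm by $2\varepsilon/\sigma(A;\cL)$.

We say that $A$ \emph{separates} $(\cC,\cK)$ if $Ah+e\ne0$ for all nonzero $(h,e)\in\cC\times\cK$. When the descent cones are closed and $\varepsilon=0$, this is equivalent to exact recovery by \eqref{eq:con}. Every closed convex cone is a descent cone, namely that of the distance to its translate.

\begin{dfn}
A design is \emph{$\gamma$-universal} if it separates each pair of closed convex cones satisfying $d(\cC)+d(\cK)\le\gamma m$ with probability at least $1/2$.
\end{dfn}

The cones may depend on $U$ and $B$, but not on the mask. For large $m$, Gaussian matrices have this property for every fixed $\gamma<1$. No real matrix separates two subspaces whose dimensions add up to more than $m$.

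We use Gordon's min-max inequality \cite{Gordon,TOH} in the following form. For compact $S\subset\cB^{n+m}$ and $\cV\subset\cB^m$,
\begin{align}\label{eq:gordon}
1+\sqrt m\,\E\min_{(h,e)\in S}\max_{v\in\cV}\ip{v}{Gh+e}
\ \ge\ \E\min_{(h,e)\in S}\max_{v\in\cV}\Big[\ip{v}{\|h\|g+\sqrt m\,e}+\|v\|\ip{g'}{h}\Big].
\end{align}
For net arguments, Gaussian concentration, and the inequalities of Hoeffding, Bernstein, Sudakov and Chevet, see \cite{V}.

\section{Main Results}\label{sec:main}
We first bound the length of every universal design from below. We then construct designs that meet the bound, and compare the results with earlier work.

\subsection{A lower bound for all modulated tight frames}
\begin{theorem}\label{thm:lower}
Let $A$ be a real or complex design of length $N$ with $\E|\xi_i|^4\le\kappa$ for all $i$, and let $4\le p,q\le m$. There are a subspace $\cC$ and a closed convex cone $\cK$ with $d(\cC)\le p$ and $d(\cK)\le q$ such that
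\begin{align}\label{eq:lower}
\Pr\big(A\text{ separates }(\cC,\cK)\big)\le C\kappa\,\frac{m^2}{pq}\cdot\frac{N}{n\min\{m,\log(en/p)\}} .
\end{align}
\end{theorem}

\begin{proof}
Put $\Lambda=\min\{m,\log(en/p)\}$. Since $N\ge n$ and $\kappa\ge1$, the bound is trivial unless $\Lambda$ exceeds a large constant, which we now assume.

We first find many columns of $U$ in one spherical cap. The numbers $\omega_i=\|b_i\|^2$ lie in $[0,1]$ and sum to $n$. Hence at least $n/2$ indices satisfy $\omega_i\ge n/(2N)$; call them heavy. Let $m'\le2m$ be the real dimension of the measurement space, let $t^2=\Lambda/(16m)\le1/16$, and let $v=g/\|g\|$. If $g_1\ge2t\sqrt{m'}$ and $\sum_{j>1}g_j^2\le2m'$, then $v_1\ge t$. Thus, for each $i$,
\[
\Pr(\operatorname{Re}\ip{u_i}{v}\ge t)\ge ce^{-4m't^2}\ge ce^{-\Lambda/2}\ge c\sqrt{p/(en)} .
\]
As $n/p$ is large, the expected number of heavy indices with this property is at least $p$. Fix a unit vector $v$ and a set $I$ of $\lfloor p/2\rfloor$ heavy indices with $\operatorname{Re}\ip{u_i}{v}\ge t$.

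Let $\cC=\operatorname{span}\{b_i:i\in I\}$, so that $d(\cC)\le p$. Consider the random element $h=\sum_{i\in I}\bar\xi_ib_i$ of $\cC$. Then
\[
Ah=\sum_{i\in I}\sum_{j=1}^N\xi_j\bar\xi_i\,(b_j^*b_i)\,u_j,\qquad y_0:=\E Ah=\sum_{i\in I}\omega_iu_i .
\]
With $S=\sum_{i\in I}\omega_i\ge pn/(6N)$, we have $\|y_0\|\ge tS$. Group the terms of $Ah-y_0$ by the set $\{i,j\}$. Different groups are orthogonal in $L^2$, and each has at most two terms. Since $\sum_j|b_j^*b_i|^2=\omega_i$,
\[
\E\|Ah-y_0\|^2\le(\kappa-1)\sum_{i\in I}\omega_i^2+2\sum_{i\in I}\omega_i\le2\kappa S .
\]

Let $\theta^2=q/(8m)$, and let $\cK$ be the cone generated by the closed ball with center $-y_0$ and radius $\theta\|y_0\|$. The component of a unit vector of $\cK$ orthogonal to the axis has norm at most $\theta$. Therefore
\[
d(\cK)\le\E(|g_1|+\theta\|g\|)^2\le2+4\theta^2m\le q .
\]
If $\|Ah-y_0\|\le\theta\|y_0\|$, then $(h,-Ah)$ is a nonzero element of $\cC\times\cK$, and separation fails. By Markov's inequality, the opposite event has probability at most $2\kappa/(\theta^2t^2S)$. This gives \eqref{eq:lower}.
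\end{proof}

We add two remarks. First, the obstruction already occurs for corruptions that are sparse in an orthonormal basis. In the real case, let $k=\lceil q\rceil$, and let $\mathbf 1_k\in\R^m$ have $k$ ones followed by zeros. Choose an orthogonal $Q$ such that $z^\star=Q\mathbf 1_k$ points along $y_0$. On the failure event above, the derivative of $\|Q^Tz\|_1$ at $z^\star$ in the direction $-Ah$ is at most $\|y_0\|(\theta\sqrt m-\sqrt k)<0$. So $l_1$ decoding fails even when the subspace containing the signal is known.

Second, when $N=n$ there is a simpler obstruction. In that case $Ab_1=\xi_1u_1$, so two fixed lines are confused for every mask.

\subsection{Modulated tight frames at the Gaussian threshold}
\begin{theorem}\label{thm:upper}
For every $\eta\in(0,1)$ there is $C_\eta$ such that, for all $m\le n$, there exist
\begin{enumerate}
\item[(I)] a real sign design of length $N\le C_\eta N_\star$, and
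\item[(II)] a real sign design of length $N\le C_\eta n\log^8(2n)$, with $\mu(U)=1/\sqrt m$ and $\mu(B)\le C_\eta/\sqrt N$, for which $A$ and $A^T$ can be applied in $O(N\log N)$ operations,
\end{enumerate}
with the following properties. Each inequality holds, for any fixed choice of cones, with probability at least $1-C_\eta e^{-m/C_\eta}$.
\begin{enumerate}
\item[(a)] If $\cC,\cK$ are closed cones, not necessarily convex, and $0<d(\cC)+d(\cK)\le(1-\eta)m$, then
\[
\sigma(A;\cC\times\cK)\ge\eta/10 .
\]
\item[(b)] If $\cL\subset\R^{n+m}$ is a nonzero closed convex cone, then
\[
|\sigma(A;\cL)-\E\,\sigma(G;\cL)|\le\eta\big(1+\sqrt{d(\cL)/m}\big).
\]
\end{enumerate}
\end{theorem}

Part (a) yields uniform guarantees when $\cC$ and $\cK$ contain the descent cones of all admissible signals and corruptions. Part (b) transfers the Gaussian bound on $\sigma$ to \eqref{eq:pen}, for any fixed $\lambda$. Taking $p=q=\gamma m/2$ in Theorem \ref{thm:lower} and $\eta=1-\gamma$ in Theorem \ref{thm:upper} gives the optimal length.

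\begin{cor}
Let $\gamma\in(0,1)$ and $C_\gamma\le m\le n$. The least length of a $\gamma$-universal real sign design lies between $c\gamma^2N_\star$ and $C_\gamma N_\star$.
\end{cor}

The logarithm disappears when there is no corruption.

\begin{theorem}\label{thm:clean}
For every $\eta\in(0,1)$ and $m\le n$ there is a real sign design of length $N\le C_\eta n$ with the following property. For each closed cone $\cC$ with $0<d(\cC)\le(1-\eta)m$, we have $\sigma(A;\cC\times\{0\})\ge\eta/10$ with probability at least $1-C_\eta e^{-m/C_\eta}$.
\end{theorem}

The proofs compare $A^Tv$ with $G^Tv$ for $v$ in a net. We first use a uniform mask, for which integration by parts is available, and then pass to signs.

\begin{dfn}
Let $0<\tau\le1/4$ and let $\cV\subset\cB^m$ be nonempty, compact and convex. Let $U$ be a real UTF and $B$ a real isometry, of common length $N_0$. Let $\xi$ be uniform on $[-\sqrt3,\sqrt3]^{N_0}$ and put $\chi_i=(3-\xi_i^2)/2$. The pair $(U,B)$ is \emph{$\tau$-mixing for $\cV$} if there are a $\tau$-net $\cN\subset\cV$ with $|\cN|\le(3/\tau)^m$ and sets $I_v\subset[N_0]$, $v\in\cN$, with the properties below. Here $p_v$ denotes $U^Tv$ with the coordinates in $I_v$ set to zero.
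\begin{enumerate}
\item[(M1)] $\|B^T\diag(U^Tv-p_v)\xi\|\le\tau$ for all $v\in\cN$ and all values of $\xi$.
\item[(M2)] With probability at least $1-e^{-n}$, for all $v,v'\in\cN$,
\[
\big\|mB^T\diag(\chi\circ p_v\circ p_{v'})B-\ip{v}{v'}I\big\|\le\tau^2 .
\]
\end{enumerate}
\end{dfn}

Put $K=\lceil\log_2(1/\tau)\rceil$ and $c_l=2^{-l}\sqrt{3/(1-4^{-K})}$, so that $\sum_{l=1}^Kc_l^2=1$. To a mixing pair we associate the sign design of length $N=KN_0$ given by
\begin{align}\label{eq:sign}
A=[U,\dots,U]\;D\;[c_1B^T,\dots,c_KB^T]^T .
\end{align}
The next two lemmas are proved in Appendices \ref{app:comp} and \ref{app:mix}.

\begin{lemma}\label{lem:comp}
Let $(U,B)$ be $\tau$-mixing for $\cV$, let $m\ge1/\tau$, and let $A$ be as in \eqref{eq:sign}. Let $T\subset\cB^{n+m}$ be nonempty and compact, and put $W=1+m^{-1/2}\,\E\sup_{(h,e)\in T}|\ip{g}{h}|$. Then $T$ is a finite union of compact sets $T_j$ of diameter at most $\sqrt\tau$ for which the following holds. Define
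\[
T^\sharp=\bigcup_j\operatorname{conv}T_j,\qquad \sigma^\sharp(M)=\min_{(h,e)\in T^\sharp}\max_{v\in\cV}\ip{v}{Mh+e}.
\]
With probability at least $1-4e^{-\tau m/8}$,
\[
\sigma^\sharp(A)\ge\E\,\sigma^\sharp(G)-CW\sqrt\tau,
\]
and, if $\cV=\cB^m$, also $\sigma^\sharp(A)\le\E\,\sigma^\sharp(G)+CW\sqrt\tau$.
\end{lemma}

\begin{lemma}\label{lem:mix}
For $0<\tau\le1/4$ and $m\le n$, a $\tau$-mixing pair exists in each of the following cases.
\begin{enumerate}
\item[(i)] $\cV=\cB^m$ and $N_0\le C_\tau N_\star$.
\item[(ii)] $\cV=\cB^m$, $N_0\le C_\tau n\log^8(2n)$, $U=\sqrt{N_0/m}\,R_\Omega H$ and $B=\Pi HR_{\Omega'}^T$. Here $H$ is the normalized Walsh--Hadamard matrix and $\Pi$ is a permutation matrix.
\item[(iii)] $\cV=\{v\in\cB^m:\|v\|_\infty^2\le1/(\tau m)\}$, $N_0\le C_\tau n$ and $U=[I,\dots,I]$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorems \ref{thm:upper} and \ref{thm:clean}]
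Take $\tau=c\eta^2$ with $c$ small. Apply \eqref{eq:sign} to cases (i), (ii) and (iii) of Lemma \ref{lem:mix} to get designs (I), (II) and the design of Theorem \ref{thm:clean}. The claims about length, coherence and running time follow from the form of these pairs. We may assume $m\ge1/\tau$, since otherwise the probability bound is empty for large $C_\eta$.

\emph{Part (b).} Let $T$ be the set of unit vectors of $\cL$. Then $W\le1+2\sqrt{d(\cL)/m}$. By convexity $T\subset T^\sharp\subset\cL$, and every point of $T^\sharp$ has norm at least $1-\sqrt\tau$. Hence every matrix $M$ satisfies
\[
(1-\sqrt\tau)\,\sigma(M;\cL)\le\sigma^\sharp(M)\le\sigma(M;\cL).
\]
Evaluating at one point of $T$ gives $\E\,\sigma(G;\cL)\le1$. Now Lemma \ref{lem:comp} proves (b).

\emph{Part (a).} Let $T$ be the set of unit vectors of $\cC\times\cK$. Then $W\le3$ and $\sigma(A;\cC\times\cK)\ge\sigma^\sharp(A)$, so it is enough to bound $\E\,\sigma^\sharp(G)$ from below. Put $s=\sup\{\ip{-g'}{h}:h\in\cC,\|h\|\le1\}$.

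Given $(h,e)\in\operatorname{conv}T_j$, let $(h_0,e_0)$ minimize $\ip{g'}{h_0}$ over $T_j$. The two points are within distance $\sqrt\tau$, and $\|v\|\ip{g'}{h}\ge-\|h_0\|s$ for all $v\in\cV$. So \eqref{eq:gordon} with $S=T^\sharp$ gives
\begin{align}\label{eq:aux}
\sqrt m\,\E\,\sigma^\sharp(G)\ge\E\min_{(h,e)\in T}\Big[\max_{v\in\cV}\ip{v}{\|h\|g+\sqrt m\,e}-\|h\|s\Big]-2\sqrt{\tau m}-1 .
\end{align}
Let $\cV=\cB^m$ and $t=\|h\|$. As $e\in\cK$ and $\|e\|\ge1-t$, the bracket is at least
\[
\max\Big\{t\big(\operatorname{dist}(-g,\cK)-s\big),\ \sqrt m(1-t)-t(\|g\|+s)\Big\}.
\]
For any closed cone, $\operatorname{dist}(y,\cK)^2=\|y\|^2-(\sup_{e\in\cK\cap\cB^m}\ip{y}{e})^2$. The $L^2$ norms of $\operatorname{dist}(-g,\cK)$, $s$ and $\|g\|$ are therefore $\sqrt{m-d(\cK)}$, $\sqrt{d(\cC)}$ and $\sqrt m$. Each variable has variance at most one, so replacing it by its $L^2$ norm changes the expectation by at most a constant. By assumption, $\sqrt{m-d(\cK)}-\sqrt{d(\cC)}\ge\eta\sqrt m/2$. We obtain
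\[
\E\,\sigma^\sharp(G)\ge\min_{0\le t\le1}\max\{t\eta/2,\,1-3t\}-C\sqrt\tau\ge\eta/8-C\sqrt\tau .
\]
Together with Lemma \ref{lem:comp}, this proves (a).

\emph{Theorem \ref{thm:clean}.} Use \eqref{eq:aux} with $\cK=\{0\}$ and the set $\cV$ of case (iii). Let $\tilde g$ be $g$ with the entries satisfying $g_i^2>1/\tau$ set to zero. The vector $v=\tilde g/\max\{\|\tilde g\|,\sqrt m\}$ lies in $\cV$, and
\[
\frac{\E\ip{v}{g}}{\sqrt m}\ge\E\min\Big\{\frac{\|\tilde g\|^2}{m},1\Big\}
\ge\frac{\E\|\tilde g\|^2}{m}-\E\Big(\frac{\|g\|^2}{m}-1\Big)_+\ge1-3\tau-\sqrt{2/m}.
\]
Hence $\E\,\sigma^\sharp(G)\ge1-\sqrt{1-\eta}-C\sqrt\tau\ge\eta/2-C\sqrt\tau$, and Lemma \ref{lem:comp} applies again.
\end{proof}

\subsection{Comparison with related literature}
\subsubsection{Structured signal, structured corruption}
Sharp results for general structures are known for Gaussian matrices \cite{FM,SCL} and for Haar rotations \cite{ALMT}. Chen and Liu \cite{CL} allow independent sub-Gaussian rows, at the cost of a constant factor in $m$. Zhang et al.\ \cite{ZGLS} treat sparse signals and sparse corruptions, assuming incoherence and losing logarithmic factors. Design (II) belongs to their bounded class, covers all structures, and loses a factor of only $1/(1-\eta)$. In exchange it uses a particular pair $(U,B)$ and a longer mask. Theorem \ref{thm:lower} shows that a longer mask cannot be avoided.

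\subsubsection{Structured signal, no corruption}
Krahmer and Ward \cite{KW} and Oymak, Recht and Soltanolkotabi \cite{ORS} embed general sets using a restricted isometry and one sign mask, with logarithmic losses in $m$. Their matrices have $N=n$, so they cannot handle general corruptions. Stacks and cascades of randomized Hadamard transforms are studied in \cite{CN,SX}. Oymak and Tropp \cite{OT} prove universality of restricted singular values for matrices with independent entries, when the dimensions are not too far apart. Dudeja, Sen and Lu \cite{DSL} prove spectral universality for regularized regression with nearly deterministic matrices in the proportional regime. Our bounds hold for every ratio $n/m\ge1$. We know of no earlier determination of the mask length.

\subsubsection{Techniques}
Several ingredients are borrowed. The split into a few large coordinates and a flat remainder follows \cite{KW}. The use of a transposed restricted isometry to spread all vectors goes back to Kashin representations \cite{LV}. Interpolation with a smoothed maximum appears in \cite{Ch05}, and with a smoothed min-max in \cite{PT}. The index set is also cut into pieces in \cite{OT}.

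A direct use of these comparisons incurs an error that grows with the entropy of a fine net of the signal set, which can be far larger than $m$. In Lemma \ref{lem:comp} we convexify small cells. The fine-scale part of the Hessian then has a sign, and its cost is controlled by the Gaussian width.

\section{Examples}\label{sec:ex}
The cones in Theorem \ref{thm:lower} are adapted to the design. For circulant matrices, a standard pair of structures fails as well. Let $n=\nu^2$, and view $x$ as the $\nu\times\nu$ matrix with entries $x_{a+\nu b}$, $0\le a,b<\nu$. The following is a form of the Dirac comb obstruction \cite{DS}.

\begin{prop}
Let $r$ divide $\nu$, and let $A=R_\Omega M$ with $M$ circulant and $|\Omega|=m$. Some nonzero $h$ of rank at most $r$ satisfies $\|Ah\|_0\le m/(r\nu)$. Hence recovering all signals of rank at most $r$ from $k$ arbitrary errors requires $m>kr\nu$, for any decoder.
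\end{prop}

\begin{proof}
Vectors of period $r\nu$ have rank at most $r$ and form a subspace invariant under $M$. Some residue class modulo $r\nu$ meets $\Omega$ in at most $m/(r\nu)$ points. If $M$ is injective on the subspace, take $h$ in it with $Mh$ equal to the indicator of this class. Otherwise take $h\neq0$ in it with $Mh=0$. The pairs $(h,0)$ and $(0,Ah)$ give the same data.
\end{proof}

Our designs replace this product by a sum. Let $f_1$ be the nuclear norm $\|\cdot\|_*$ and $f_2$ the $l_1$ norm. The descent cones at all signals of rank at most $r$ and all $k$-sparse corruptions lie in
\[
\cC=\{h:\|h\|_*\le2\sqrt{2r}\,\|h\|_2\},\qquad \cK=\{e:\|e\|_1\le2\sqrt k\,\|e\|_2\}.
\]
Standard width estimates give $d(\cC)\le Cr\nu$ and $d(\cK)\le Ck\log(em/k)$. By Theorem \ref{thm:upper}(a) with $\eta=1/2$, program \eqref{eq:con} with the fast design recovers all such pairs simultaneously and stably, with high probability, once $m\ge C(r\nu+k\log(em/k))$.

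\section{Conclusion}
A tight frame modulated by one sign mask can approach the Gaussian threshold in general corrupted sensing. The mask length needed is of order $n\min\{m,\log(en/m)\}$, against order $n$ without corruption. The fixed parts of our designs are not explicit, and we have not optimized the constants $C_\eta$. Whether the optimal length can be attained by a fast design remains open.

\appendices
\section{Proof of Lemma \ref{lem:comp}}\label{app:comp}
The Gaussian width of $T$ is at most $W\sqrt m$. By Sudakov's inequality, $T$ is a union of $J$ nonempty compact sets $T_j$ of diameter at most $\sqrt\tau$, with
\begin{align}\label{eq:entropy}
\log(J|\cN|)\le CW^2m/\tau .
\end{align}
For a family $a=(a_v)_{v\in\cN}$ of vectors in $\R^n$, define
\[
F^0_{jv}(y)=\min_{(h,e)\in T_j}\big[\ip{y}{h}+\ip{v}{e}\big],\qquad \Psi(a)=\min_j\max_{v\in\cN}F^0_{jv}(a_v).
\]
Each $F^0_{jv}$ is concave and $1$-Lipschitz. For a matrix $M$, write $\Psi(M)$ for the value at $a_v=M^Tv$. The minimax theorem on each product $\operatorname{conv}T_j\times\cV$ gives
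\begin{align}\label{eq:net}
\Psi(M)\le\sigma^\sharp(M)\le\Psi(M)+\tau\Big(1+\sup_T\|Mh\|\Big).
\end{align}

Let $A_0=U\diag(\xi)B$ with the uniform mask $\xi$. Put
\[
L_v=B^T\diag(p_v),\qquad a_v=L_v\xi,\qquad \Sigma_{vv'}=L_v\diag(\chi)L_{v'}^T .
\]
By (M1), $\|A_0^Tv-a_v\|\le\tau$, so $|\Psi(A_0)-\Psi(a)|\le\tau$. We have $0\le\chi_i\le3/2$, $\E\chi_i=1$ and $\|p_v\|_\infty\le1$. Hence (M2) implies
\begin{align}\label{eq:Lv}
\|L_v\|^2=\|\E\Sigma_{vv}\|\le\frac{1+\tau^2}{m}+\frac32e^{-n}\le\frac2m .
\end{align}
In particular, $\|\Sigma_{vv'}\|\le3/m$ for every value of $\xi$.

\emph{Step 1. Smoothing.} Let $F_{jv}(y)=\E F^0_{jv}(y+\tau g/\sqrt n)$. This function is smooth, concave and $1$-Lipschitz, and it is within $\tau$ of $F^0_{jv}$. Gaussian integration by parts gives $|\operatorname{tr}\nabla^2F_{jv}|\le n/\tau$. With $\beta=Wm\tau^{-3/2}$, set
\[
S\big((t_{jv})\big)=-\frac1\beta\log\sum_j\Big(\sum_ve^{\beta t_{jv}}\Big)^{-1},\qquad \phi(a)=S\big((F_{jv}(a_v))\big).
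\]
By \eqref{eq:entropy}, $|\phi-\Psi|\le\tau+\beta^{-1}\log(J|\cN|)\le CW\sqrt\tau$.

We have $\partial_{jv}S=\pi_j\pi_{v|j}$, where the probability vectors $(\pi_j)_j$ and $(\pi_{v|j})_v$ are proportional to $(\sum_ve^{\beta t_{jv}})^{-1}$ and to $e^{\beta t_{jv}}$. Differentiating again,
\[
\beta^{-1}\partial_{jv}\partial_{j'v'}S=\pi_j\pi_{v|j}\pi_{j'}\pi_{v'|j'}+\delta_{jj'}\pi_j\pi_{v|j}\big(\delta_{vv'}-2\pi_{v'|j}\big).
\]
Thus the absolute values of the second derivatives sum to at most $4\beta$. The $(v,v')$ block of the Hessian of $\phi$ is
\begin{align}\label{eq:hess}
\nabla^2_{vv'}\phi=\sum_{j,j'}(\partial_{jv}\partial_{j'v'}S)\,\nabla F_{jv}\nabla F_{j'v'}^T+\delta_{vv'}\sum_j\pi_j\pi_{v|j}\nabla^2F_{jv}.
\end{align}

\emph{Step 2. Interpolation.} Take $\xi$, $G$ and $\zeta\in\R^n$ independent, and put
\[
X_v=a_v,\qquad Y_v=G^Tv+\tau\zeta/\sqrt m,\qquad Z_s=\sqrt s\,X+\sqrt{1-s}\,Y .
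\]
The uniform law satisfies $\E[\xi_i\psi(\xi_i)]=\E[\chi_i\psi'(\xi_i)]$ for smooth $\psi$. With Gaussian integration by parts, this gives
\begin{align}\label{eq:interp}
\frac{d}{ds}\E\phi(Z_s)=\frac12\E\sum_{v,v'}\big\langle\Delta_{vv'},\nabla^2_{vv'}\phi(Z_s)\big\rangle,\qquad
\Delta_{vv'}=\Sigma_{vv'}-\frac{\ip{v}{v'}+\tau^2}{m}I .
\end{align}
On the event in (M2), $\|\Delta_{vv'}\|\le2\tau^2/m$ and $\Delta_{vv}\preceq0$. The first part of \eqref{eq:hess} then contributes at least $-8\beta\tau^2/m$ to the sum. The second part contributes a nonnegative amount, because $\Delta_{vv}$ and $\nabla^2F_{jv}$ are both negative semidefinite.

Off this event, $\|\Delta_{vv'}\|\le5/m$, and the sum is at most $5(4\beta+n/\tau)/m$ in absolute value. Since $1/\tau\le m\le n$,
\[
\frac{d}{ds}\E\phi(Z_s)\ge-4W\sqrt\tau-CW\sqrt\tau\,n^3e^{-n}\ge-CW\sqrt\tau .
\]
Adding $\tau\zeta/\sqrt m$ to every member of a family changes $\Psi$ by at most $\tau m^{-1/2}\sup_T|\ip{\zeta}{h}|$, which has mean at most $\tau W$. Integrating over $s$ yields $\E\Psi(a)\ge\E\Psi(G)-CW\sqrt\tau$.

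For the reverse bound, move the term $\tau\zeta/\sqrt m$ from $Y$ to $X$. This replaces $\tau^2$ by $-\tau^2$ in \eqref{eq:interp}. Then $\Delta_{vv}\succeq0$ on the event in (M2), and the derivative is at most $CW\sqrt\tau$. Hence
\begin{align}\label{eq:means}
|\E\Psi(a)-\E\Psi(G)|\le CW\sqrt\tau .
\end{align}

\emph{Step 3. Concentration.} We can write $\xi_i=\sqrt3(2\Phi(g_i)-1)$, where $\Phi$ is the Gaussian distribution function. This map is $\sqrt2$-Lipschitz. By \eqref{eq:Lv}, $\Psi(a)$ is a $(2/\sqrt m)$-Lipschitz function of $g$, so
\begin{align}\label{eq:conc}
\Pr\big(|\Psi(a)-\E\Psi(a)|>\sqrt\tau\big)\le2e^{-\tau m/8}.
\end{align}
Define the seminorm $\rho(M)=\max_{v\in\cN}\sup_T|\ip{v}{Mh}|$. It satisfies $|\Psi(M)-\Psi(M')|\le\rho(M-M')$.

For fixed $v$, the variable $\sup_T|\ip{a_v}{h}|$ is also $(2/\sqrt m)$-Lipschitz in $g$. The vector $\xi$ is dominated in the convex order by $\sqrt{3\pi/2}\,g$, so by \eqref{eq:Lv} this variable has mean at most $CW$. A union bound over $\cN$, together with (M1), gives
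\begin{align}\label{eq:rho}
\Pr\big(\rho(A_0)>CW/\sqrt\tau\big)\le e^{-m}.
\end{align}

\emph{Step 4. Passage to signs.} Expand $\xi_i=\sqrt3\sum_{l\ge1}2^{-l}\epsilon_{il}$ with independent signs $\epsilon_{il}$. Use the first $K$ digits as the mask in \eqref{eq:sign}. Then
\[
A_0=\sqrt{1-4^{-K}}\,A+2^{-K}A_1,
\]
where $A_1$ has the law of $A_0$. Apply \eqref{eq:rho} to $A_0$ and $A_1$. With probability at least $1-2e^{-m}$,
\[
\rho(A)\le CW/\sqrt\tau,\qquad \rho(A-A_0)\le\tau\big(\rho(A)+\rho(A_1)\big)\le CW\sqrt\tau .
\]
With \eqref{eq:means} and \eqref{eq:conc}, we get $|\Psi(A)-\E\Psi(G)|\le CW\sqrt\tau$, except on an event of total probability at most $4e^{-\tau m/8}$.

Chevet's inequality gives $\E\sup_T\|Gh\|\le W$, so \eqref{eq:net} proves the lower bound of the lemma. If $\cV=\cB^m$, then $\sup_T\|Ah\|\le2\rho(A)$, and \eqref{eq:net} proves the upper bound as well. \hfill$\square$

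\section{Proof of Lemma \ref{lem:mix}}\label{app:mix}
We write $N$ for $N_0$; its value is fixed in Step 3. Let $\cN$ be a maximal $\tau$-separated subset of $\cV$.

\emph{Step 1. The frame.} We choose $U$, sets $I_v$ with $|I_v|\le m$, and a number $\Lambda\ge1$ such that
\begin{align}\label{eq:flat}
\|U_{I_{v'}}^Tv\|\le10,\qquad m\|p_v\|_\infty^2\le\Lambda\qquad(v,v'\in\cN).
\end{align}

\emph{Case (i).} Let $m$ divide $N$, and put $\Lambda_1=\log(eN/m)$ and $\ell=\lceil m/\Lambda_1\rceil$. Form $U$ from $N/m$ independent Haar orthogonal matrices placed side by side. We claim that some realization has $\|U_I\|\le10$ whenever $|I|\le\ell$.

This is clear if $\ell=1$. Otherwise $\ell\le2m/\Lambda_1$, so $\log\binom N\ell\le\ell(\Lambda_1+\log\Lambda_1)\le4m$. For fixed unit vectors $v$ and $x$, independence of the blocks gives $\E e^{t\ip{v}{Ux}}\le e^{t^2/(2m)}$. Hence $\Pr(\ip{v}{Ux}>5)\le e^{-25m/2}$. Using $1/4$-nets, the claim fails with probability at most $e^{4m}9^{2m}e^{-25m/2}<1$.

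Let $I_v$ index the $\ell$ entries of $U^Tv$ of largest modulus. Then \eqref{eq:flat} holds with $\Lambda=100m/\ell\le100\min\{m,\Lambda_1\}$.

\emph{Case (ii).} Let $N\ge16n$ be a power of two. We use the following consequence of \cite[Theorem 12.31]{FR}. Take $q'\ge C\ell\log^4N$ independent uniform rows of $H$ and scale them by $\sqrt{N/q'}$. With probability at least $1/2$, the resulting matrix has restricted isometry constant of order $\ell$ at most $1/2$.

Put $\Lambda_1=C\log^4N$ and $\ell_q=\lceil q/\Lambda_1\rceil$ for $q\in\{m,n\}$. Among $2q$ independent rows, the expected number of repeats is at most $4q^2/N\le q/4$. So at least $q$ rows are distinct with probability at least $3/4$. Keeping $q$ distinct rows, we find a UTF $V_q=\sqrt{N/q}\,R_{\Omega_q}H$ such that
\begin{align}\label{eq:Vq}
\|(V_q)_I\|^2\le3\qquad\text{for all column sets with }|I|\le\ell_q .
\end{align}
For $\ell_q=1$ this holds trivially. Take $U=V_m$, and let $I_v$ index the $\ell_m$ entries of $U^Tv$ of largest modulus. Then \eqref{eq:flat} holds with $\Lambda=3\Lambda_1$.

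\emph{Case (iii).} Let $m$ divide $N$, and take $I_v=\emptyset$ and $\Lambda=1/\tau$.

\emph{Step 2. The isometry.} In cases (i) and (iii), let $B$ be a Haar random isometry and put $\alpha=1$. In case (ii), let $B=\Pi HR_{\Omega_n}^T$ with a uniformly random permutation $\Pi$, and put $\alpha=2$.

Fix a unit vector $x$ and a vector $\omega\in\R^N$ with $\|\omega\|_\infty\le2\Lambda$ and $\|\omega\|_1\le2N$. Let $\bar\omega$ be the average of its entries. We claim that, for $\theta\in(0,1)$ and $N\ge24\Lambda n/\theta$,
\begin{align}\label{eq:quad}
\Pr\Big(\Big|\sum_i\omega_i(Bx)_i^2-\bar\omega\Big|>\theta\Big)\le4\exp(-c\theta^2N/\Lambda^\alpha).
\end{align}

For Haar $B$, the difference has the law of $\|g\|^{-2}\sum_i(\omega_i-\bar\omega)(g_i^2-1)$. The coefficients are bounded by $4\Lambda$, and their squares sum to at most $4\Lambda N$. Bernstein's inequality and $\Pr(\|g\|^2<N/2)\le e^{-cN}$ give \eqref{eq:quad}.

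In case (ii), put $X=\sqrt n\,V_n^Tx$. Then $\|X\|^2=N$ and $(Bx)_i=X_{\pi(i)}/\sqrt N$ for a uniform permutation $\pi$. Let $Q$ be $X$ with its $\ell_n$ entries of largest modulus set to zero. By \eqref{eq:Vq}, $\|X-Q\|^2\le3n$ and $\|Q\|_\infty^2\le\Lambda$. Replacing $X$ by $Q$ changes the sum in \eqref{eq:quad} by at most $6\Lambda n/N$. The new sum has mean $\bar\omega\|Q\|^2/N$, which is within $6n/N$ of $\bar\omega$. These two errors total at most $\theta/2$.

By \cite[Proposition 1.1]{Ch07}, if $a_{ij}\in[0,1]$ and $Z=\sum_ia_{i\pi(i)}$, then
\[
\Pr(|Z-\E Z|\ge t)\le2\exp\big(-t^2/(4\E Z+2t)\big).
\]
Apply this to $a_{ij}=\omega_i^\pm Q_j^2/(2\Lambda^2)$, where $\omega^\pm$ are the positive and negative parts of $\omega$. Here $\E Z\le N/\Lambda^2$, and the choice $t=\theta N/(8\Lambda^2)$ proves \eqref{eq:quad}.

\emph{Step 3. Verification.} Put $\theta=\tau^2/1000$, and choose $N$ with
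\begin{align}\label{eq:N}
N\ge C\theta^{-2}\log(3/\tau)\,\Lambda^\alpha n .
\end{align}
This is possible within the lengths stated in the lemma. In case (i), take the least multiple of $m$ above $C'N_\star$ with $C'=C'(\tau)$ large, and use $\log(eN/m)\le(2+\log(2C'))\log(en/m)$. In case (ii) the condition reads $N\ge C_\tau n\log^8N$, and in case (iii) it reads $N\ge C_\tau n$.

For $v,v'\in\cN$, let $\omega=m\,\chi\circ p_v\circ p_{v'}$. By \eqref{eq:flat} and $m\|p_v\|^2\le N$, this vector meets the conditions of Step 2. Tightness of $U$ and \eqref{eq:flat} give
\[
|\E\bar\omega-\ip{v}{v'}|\le\frac mN\sum_{i\in I_v\cup I_{v'}}|\ip{u_i}{v}\ip{u_i}{v'}|\le\frac{200m}{N}\le\theta .
\]
Since $\|m\,p_v\circ p_{v'}\|^2\le\Lambda N$, Hoeffding's inequality gives $|\bar\omega-\E\bar\omega|\le\theta$ except with probability $2e^{-c\theta^2N/\Lambda}$.

Now condition on $\xi$. Apply \eqref{eq:quad} to all these vectors $\omega$ and to the indicators of the sets $I_v$, with $x$ in a $1/4$-net of the sphere of size at most $9^n$. By \eqref{eq:N} and a union bound, with probability at least $1-e^{-n}$ over $(B,\xi)$, all $v,v'\in\cN$ satisfy
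\[
\big\|mB^T\diag(\chi\circ p_v\circ p_{v'})B-\ip{v}{v'}I\big\|\le4\theta,\qquad \|B_{I_v}\|^2\le\frac mN+2\theta\le3\theta .
\]
By Fubini's theorem, there is a fixed $B$ for which this event has probability at least $1-e^{-n}$ over $\xi$. The first inequality is then (M2). The second does not involve $\xi$, so it holds for this $B$. It gives
\[
\|B^T\diag(U^Tv-p_v)\xi\|\le\sqrt{3\theta}\cdot10\sqrt3\le\tau,
\]
which is (M1). \hfill$\square$

\end{document}
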